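\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,graphicx,hyperref}
\usepackage[right=3cm,left=3cm,top=2cm,bottom=2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\MOM}{\mathrm{MOM}}
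\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The price of pivotality in robust sparse regression,\\ a kurtosis threshold and all attainable error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse linear regression with heavy-tailed noise and $K$ adversarial outliers, at confidence $1-e^{-K}$. The robust square-root LASSO of Finocchio, Derumigny and Proksch adapts to the sparsity $s$, given upper bounds on both the noise level $\sigma$ and the noise kurtosis $\kappa$. We ask what can be guaranteed when such information is missing. Up to constants, we describe every $\ell_p$ error bound $\psi(s,\sigma,\kappa,K)$ that a single estimator can satisfy: it must dominate the Gaussian minimax rate and obey one explicit inequality for each pair of parameter values, and nothing else is required. In particular, either of the two upper bounds can be dropped, but not both.

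For given $K$ and noise with finite variance, the best bound proportional to $\sigma$ is
\[
\sigma s^{1/p}\sqrt{\log(ed/s)/n}+\sigma s_+^{1/p-1/2}\sqrt{K/n},\qquad 1\le p\le2,
\]
where $n$ is the sample size, $d$ the dimension and $s_+$ the largest sparsity allowed. Thus adapting jointly to $s$ and $\sigma$ is free in $\ell_2$ and has a polynomial price for $p<2$, although adapting to either one alone is free. The price disappears when $\kappa$ falls below a threshold of order $n/K$. One estimator, which uses neither $s$, $\sigma$ nor $\kappa$, is optimal on both sides of the threshold.
\end{abstract}

\section{Introduction}

Let $Y=\bX^\top\bb^*+\zeta$, where $\bb^*\in\R^d$ has at most $s^*$ non-zero entries and the noise has level $\sigma^*=\E[\zeta^2]^{1/2}$. With $n$ observations and Gaussian noise, the minimax rate for estimating $\bb^*$ in $\ell_p$, $p\in[1,2]$, is $\sigma^*\fr_p(s^*)$, where
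\[
\fr_p(s):=s^{1/p}\sqrt{\frac1n\log\Big(\frac{ed}{s}\Big)},
\]
see \cite{BLT}. The square-root LASSO \cite{BCW} is \emph{pivotal}: it is computed without knowing $\sigma^*$, and its error bound is proportional to $\sigma^*$. Combined with Lepski's method, it attains the minimax rate when $s^*$ is unknown too \cite{Der}.

Finocchio, Derumigny and Proksch \cite{FDP} proposed a version of this estimator for heavy-tailed and contaminated data, based on the median-of-means (MOM) procedure of \cite{LL}. Their adaptive estimator comes with the bound $\sigma_+\fr_p(s^*)$ for all $s^*\le s_+$. It requires a known bound $\sigma_+\ge\sigma^*$ and a known bound $\kappa_+$ on the kurtosis $\kappa^*=\E[\zeta^4]/\sigma^{*4}$. The authors point out that their bound does not vanish with the noise. They also design their criterion so as to avoid a known lower bound $\sigma_-\le\sigma^*$. This raises a question about the statistical problem itself.
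\begin{quote}
Which prior bounds on the noise does a robust estimator need in order to adapt to sparsity, and what exactly is lost without them?
\end{quote}

Later work gives further sufficient conditions. Minsker, Ndaoud and Wang \cite{MNW} analyze a robust square-root SLOPE that adapts to $s^*$ and $\sigma^*$ in prediction norm. They assume a sub-Gaussian design, independent noise, outliers in the responses only, and a lower bound on a truncated second moment of $\zeta/\sigma^*$. Like a kurtosis bound, the last condition makes the order of $\sigma^*$ visible in the sample. See \cite{SF} for another approach to response outliers with unknown scale, and \cite{CCNT} for adaptation in the sparse sequence model. Without such a condition, the variance may be carried by an event too rare to be observed. For a scalar mean, this rules out confidence intervals \cite{BS,HMN}, estimators valid at all confidence levels \cite{DLLO}, and joint adaptation to the variance and the number of outliers \cite{JOR}. We know of no work that determines its effect on adaptation to sparsity.

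As in \cite{FDP,LL}, we let one integer $K$ govern both the number of outliers and the failure probability $e^{-K}$. Put $\alpha:=1/p-1/2$. Our first result is a pivotal estimator which, for noise with finite variance, satisfies
\begin{equation}\label{eq.intro}
|\widetilde\bb-\bb^*|_p\lesssim\sigma^*\fr_p(s^*)+\sigma^*\sqrt{\frac Kn}\times
\begin{cases}
(s^*)^{\alpha}&\text{if }\kappa^*\le cn/K,\\
s_+^{\alpha}&\text{in all cases,}
\end{cases}
\end{equation}
for all $p\in[1,2]$. The factor $s_+^\alpha$ cannot be avoided by any pivotal estimator once the kurtosis may reach $12n/K$, even with Gaussian design and no outliers. The loss can be severe. Take $d\ge n$, $K\asymp\log d$ and $s_+\asymp n/\log d$. The worst-case $\ell_1$ error of a pivotal estimator at $\bb^*=0$ is then at least of order $\sigma^*$, whereas $\sigma^*\sqrt{(\log d)/n}$ is attainable if either $s^*$ or $\sigma^*$ is known.

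Our second result covers all forms of prior knowledge on $(s,\sigma,\kappa,K)$ at once. Up to constants, a bound $\psi$ is attained by one estimator if and only if, for all $a=(s,\sigma,\kappa,K)$ and $a'=(s',\sigma',\kappa',K')$ with $\sigma\ge\sigma'$,
\[
\psi(a)\gtrsim\sigma\fr_p(s),\qquad
\psi(a)+\psi(a')\gtrsim(s\vee s')^\alpha\sqrt{\frac{K\vee K'}{n}}\times
\begin{cases}
\sigma&\text{if }\kappa\,(K\vee K')\gtrsim n,\\
\sigma'&\text{otherwise.}
\end{cases}
\]
The main difficulty is sufficiency, because the second inequality does not contain the complexity $s\log(ed/s)$. We construct robust confidence sets such that, when two explanations of the same data are compared, this complexity is multiplied by the \emph{smaller} of their two noise levels. Table~\ref{tab} places the result among existing guarantees.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{c|cccc}
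Estimator&Scale&Noise&Outliers&Loss\\ \hline
Aggregated square-root LASSO \cite{Der}&$\sigma^*$&light tails&none&$\ell_p$\\
Aggregated robust square-root LASSO \cite{FDP}&$\sigma_+$&bounded kurtosis&in $(\bX,Y)$&$\ell_p$\\
Robust square-root SLOPE \cite{MNW}&$\sigma^*$&truncated variance $\gtrsim\sigma^{*2}$&in $Y$&prediction\\
\textbf{Theorem \ref{thm.pivotal}}&$\sigma^*$&finite variance&in $(\bX,Y)$&$\ell_p$
\end{tabular}}
\caption{Estimators that adapt to the sparsity without knowing the noise level. The first and third can be computed in polynomial time. Our results are information-theoretic.}
\label{tab}
\end{table}

Section~\ref{sec.frame} sets up the problem and constructs the estimator. Section~\ref{sec.gen} contains the upper bounds for general nested classes and norms, and Section~\ref{sec.sparse} the matching upper and lower bounds for sparse vectors. Section~\ref{sec.disc} explains the construction, its sources and its limitations. All proofs are in the appendices.

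\section{Notation and framework}\label{sec.frame}

\subsection{General notation}

We write $[m]=\{1,\dots,m\}$, $|\cdot|_p$ for the $\ell_p$ norm, $|\cdot|_0$ for the number of non-zero entries, and $\|Z\|_{L^q}=\E[|Z|^q]^{1/q}$. The empirical mean over a set of indices $B$ is $\P_B$. The variables $\xi_i$ are independent Rademacher signs, independent of everything else. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constant $\theta$ of Assumption~\ref{ass} or, in the sparse case, on the constant $L$ of Definition~\ref{def.classes}. We set $\lambda_0:=10^{-6}$.

\subsection{Mathematical framework}

The dataset $\mD=(\bX_i,Y_i)_{i\in[n]}$ consists of independent copies of $(\bX,Y)\sim P$, where $Y=\bX^\top\bb^*+\zeta$ and $\sigma^*<\infty$. The noise may depend on $\bX$. Its kurtosis $\kappa^*$ lies in $[1,\infty]$, and we put $\kappa^*=1$ when $\sigma^*=0$. Let $\mD(K)$ be the set of datasets that agree with $\mD$ outside of at most $K$ indices.

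\begin{defi}
A property of datasets \emph{holds at level $K$} under $P$ if, on an event of probability at least $1-e^{-K}$, every $\mD'\in\mD(K)$ has this property.
\end{defi}

We are given non-empty closed sets $\mF_1\subseteq\dots\subseteq\mF_J\subseteq\R^d$ with $\bb^*\in\mF_J$. Let $j^*$ be the first index with $\bb^*\in\mF_{j^*}$, and $\mH_j:=(\mF_j-\mF_j)\setminus\{0\}$. To each $\bh\in\mH_J$ we attach an \emph{instrument}, a known function $\phi_\bh:\R^d\to\R$ such that $(\bx^\top\bh)\phi_\bh(\bx)\ge0$ for all $\bx$. We use two examples,
\begin{equation}\label{eq.instr}
\phi_\bh(\bx)=\sgn(\bx^\top\bh)\qquad\text{and}\qquad\phi_\bh(\bx)=\bx^\top\bh/|\bh|_2.
\end{equation}
Suprema over $\mH_j$, and the pilot estimators below, are assumed measurable. For sparse vectors this is no restriction, since these objects can be taken semialgebraic.

\subsection{Construction of the estimator}\label{sec.constr}

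The inputs are the level $K$, complexity parameters $1\le V_1\le\dots\le V_J$ and a constant $A\ge1$. They are specified in Section~\ref{sec.gen}.

\medskip\noindent\textbf{STEP 1. Subsamples.}\\
Among the first $\lfloor n/2\rfloor$ indices, fix $4K$ disjoint groups of size $\lfloor n/(8K)\rfloor$. For $T\subset[4K]$ with $|T|=2K$, let $I_T$ be the union of the groups labelled by $T$. Let $I_0$ consist of the last $\lceil n/2\rceil$ indices. In each of these sets $I$, fix $M:=1024K+1$ disjoint blocks of size $\lfloor|I|/M\rfloor$. We write $\MOM_I[g]$ for the median of the $M$ block means of $g(\bX,Y)$.

\medskip\noindent\textbf{STEP 2. Pilot estimators.}\\
Define the criterion
\[
D_{I,j}(\bb):=0\vee\sup_{\bh\in\mH_j}\MOM_I\big[(\bX^\top\bb-Y)\phi_\bh(\bX)\big].
\]
Let $\widehat\bb_{T,j}$ be a minimizer of $D_{I_T,j}$ over $\mF_j$, or a fixed point of $\mF_j$ if there is none. It is chosen as a function of the observations in $I_T$ only.

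\medskip\noindent\textbf{STEP 3. Validation.}\\
On the second half of the data, compute
\[
\widehat D_{T,j}:=D_{I_0,j}(\widehat\bb_{T,j}),\qquad
\widehat S_T:=\MOM_{I_0}\big[(Y-\bX^\top\widehat\bb_{T,J})^2\big]^{1/2}.
\]

\medskip\noindent\textbf{STEP 4. Admissible candidates.}\\
A \emph{candidate} is a quadruple $(\bb,j,\sigma,\kappa)$ with $\bb\in\mF_j$, $\sigma\in[0,\infty)$ and $\kappa\in[1,\infty]$. It is \emph{$K$-admissible} if there is $G\subseteq[4K]$ with $|G|\ge3K$ such that, for all $T\subset G$ of size $2K$ and all $k\in\{j,\dots,J\}$,
\begin{align}
\widehat D_{T,k}&\le A\sigma\sqrt{(V_k+K)/n},\label{T1}\\
|\widehat\bb_{T,k}-\bb|_2&\le A\big(\widehat D_{T,k}+\sigma\sqrt{K/n}\big),\label{T2}\\
\tfrac12\sigma\,\mathbf 1\{\kappa K\le\lambda_0n\}\le\widehat S_T&\le5\sigma.\label{T3}
\end{align}
Increasing $j$ or $\kappa$ preserves admissibility.

\medskip\noindent\textbf{STEP 5. Pivotal estimator.}\\
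Let $\widehat q$ be the minimum of $\sigma\sqrt{V_j+K}$ over the $K$-admissible candidates $(\bb,j,\sigma,\infty)$. Call such a candidate \emph{eligible} if $\sigma\sqrt K\le10\,\widehat q$. Among the eligible candidates, select one with the smallest $j$, and break ties by the smallest $|\bb|_0$. Denote it by $(\widetilde\bb,\widetilde j,\widetilde\sigma,\infty)$. If no candidate is admissible, $\widetilde\bb$ is arbitrary.

\medskip
The minimum $\widehat q$ exists as soon as some candidate is admissible. Indeed, for fixed $j$ and $G$, the constraints define a closed set of pairs $(\bb,\sigma)$, on which $\bb$ stays bounded when $\sigma$ does.

\section{Results for general nested classes}\label{sec.gen}

\subsection{Complexity parameters}

\begin{assump}\label{ass}
For a known constant $\theta\ge1$, the following holds with
$E_\bh:=\{\bx:(\bx^\top\bh)\phi_\bh(\bx)\ge|\bh|_2/\theta\}$.
\begin{enumerate}
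\item For all $\bh\in\mH_J$,
\[
\E[\zeta\phi_\bh(\bX)]=0,\quad\|\phi_\bh(\bX)\|_{L^2}\le\theta,\quad\|\bX^\top\bh\|_{L^2}\le\theta|\bh|_2,\quad P(\bX\in E_\bh)\ge1/\theta.
\]
\item For all $j$, the class $\{E_\bh:\bh\in\mH_j\}$ has VC dimension at most $\theta V_j$.
\item For all $\bb\in\mF_J$, $j\in[J]$ and $m\le n$, with $W:=Y-\bX^\top\bb$ and $w:=\sigma^*+|\bb-\bb^*|_2$,
\[
\sup_{\bh\in\mH_j}\|W\phi_\bh(\bX)\|_{L^2}\le\theta w,\qquad
\E\sup_{\bh\in\mH_j}\Big|\sum_{i=1}^m\xi_iW_i\phi_\bh(\bX_i)\Big|\le\theta w\sqrt{mV_j}.
\]
\end{enumerate}
\end{assump}

Let $c_0=c_0(\theta)>0$ be small enough and $A=A(\theta)$ large enough, as determined in Appendix~\ref{app.valid}. Throughout, $V_J\le c_0n$ and the levels belong to
\[
\mK:=\{K\in\mathbb N:\ 3\vee\log J\le K\le c_0n\}.
\]

\subsection{Comparison inequality}

All upper bounds follow from two facts. The truth is admissible, and any two admissible candidates are close.

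\begin{prop}\label{prop.valid}
Let Assumption~\ref{ass} hold and $K\in\mK$. With probability at least $1-e^{-2K}$, the candidate $(\bb^*,j^*,\sigma^*,\kappa^*)$ is $K$-admissible for every $\mD'\in\mD(K)$.
\end{prop}

\begin{prop}\label{prop.comp}
If $(\bb,j,\sigma,\kappa)$ and $(\bb',j',\sigma',\kappa')$ are $K$-admissible for the same dataset, then
\begin{equation}\label{eq.comp}
|\bb-\bb'|_2\le4A^2\bigg((\sigma\wedge\sigma')\sqrt{\frac{V_{j\vee j'}}{n}}+(\sigma\vee\sigma')\sqrt{\frac Kn}\bigg).
\end{equation}
If in addition $\kappa K\le\lambda_0n$, then $\sigma\le10\sigma'$.
\end{prop}

\subsection{Main results in the general case}

The pivotal estimator may select too large a class. When it does, its error contains no complexity term.

\begin{thm}\label{thm.dich}
Let Assumption~\ref{ass} hold and $K\in\mK$. At level $K$,
\begin{equation}\label{eq.l2}
|\widetilde\bb-\bb^*|_2\le C\sigma^*\sqrt{(V_{j^*}+K)/n},
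\end{equation}
and at least one of the following is true:
\begin{enumerate}
\item[(a)] $\widetilde j<j^*$, or $\widetilde j=j^*$ and $|\widetilde\bb|_0\le|\bb^*|_0$;
\item[(b)] $|\widetilde\bb-\bb^*|_2\le C\sigma^*\sqrt{K/n}$.
\end{enumerate}
If $\kappa^*K\le\lambda_0n$, then (a) is true on the same event.
\end{thm}

We now turn to arbitrary bounds. Fix a norm $\|\cdot\|$ on $\R^d$ and let $\omega_j:=\sup_{\bh\in\mH_j}\|\bh\|/|\bh|_2$. A \emph{scenario} is a quadruple $a=(j,\sigma,\kappa,K)\in[J]\times[0,\infty)\times[3,\infty]\times\mK$. A law \emph{fits} $a$ if $\bb^*\in\mF_j$, $\sigma^*\le\sigma$ and $\kappa^*\le\kappa$.

\begin{defi}[Attainable bounds]
A function $\psi$ from scenarios to $[0,\infty]$ is \emph{attainable} on a class of laws $\mP$ if there is one estimator $\widehat\bb$ with the following property. For every scenario $a=(j,\sigma,\kappa,K)$ and every $P\in\mP$ that fits $a$, the bound $\|\widehat\bb-\bb^*\|\le\psi(a)$ holds at level $K$.
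\end{defi}

Prior knowledge is expressed by setting $\psi=\infty$ on the excluded scenarios. For $\lambda>0$ and two scenarios with $\sigma\ge\sigma'$, put
\[
\Sigma_\lambda(a,a')=\Sigma_\lambda(a',a):=
\begin{cases}
\sigma&\text{if }\kappa\,(K\vee K')>\lambda n,\\
\sigma'&\text{otherwise.}
\end{cases}
\]

\begin{thm}\label{thm.gen}
Suppose that, for all scenarios $a,a'$,
\[
\psi(a)\ge\omega_j\,\sigma\sqrt{\frac{V_j}{n}},\qquad
\psi(a)+\psi(a')\ge\omega_{j\vee j'}\,\Sigma_{\lambda_0}(a,a')\sqrt{\frac{K\vee K'}{n}}.
\]
Then $88A^2\psi$ is attainable on the class of laws satisfying Assumption~\ref{ass}.
\end{thm}

These results are proved in Appendix~\ref{app.gen}.

\section{Sparse linear regression in high dimension}\label{sec.sparse}

Let $V(s):=s\log(ed/s)$ and fix an integer $1\le s_+\le d/4$ with $\lceil V(s_+)\rceil\le c_0n$. We take
\[
J=\lceil\log_2s_+\rceil+1,\quad s_j=2^{j-1}\wedge s_+,\quad\mF_j=\{\bb:|\bb|_0\le s_j\},\quad V_j=V(s_j).
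\]
The condition $K\ge\log J$ is then of the form $K\gtrsim\log\log s_+$. We write $s^*=|\bb^*|_0\vee1$ and recall that $\alpha=1/p-1/2$.

\begin{defi}[Classes of distributions]\label{def.classes}
Let $L\ge2$. Consider the laws with $|\bb^*|_0\le s_+$ and $\sigma^*<\infty$ such that, for all $2s_+$-sparse $\bh$,
\[
\|\bX^\top\bh\|_{L^1}\ge|\bh|_2/L,\qquad\|\bX^\top\bh\|_{L^2}\le L|\bh|_2.
\]
\begin{itemize}
\item Such a law belongs to $\mP^{\rm c}$ (centered noise) if $\E[\zeta\,|\,\bX]=0$.
\item It belongs to $\mP^{\rm u}$ (uncorrelated noise) if $\E[\zeta\bX]=0$ and, for all $2s_+$-sparse $\bh$, all coordinates $X_k$ of $\bX$ and all $2\le q\le q_0:=2\vee\frac12\log(ed)$,
\begin{align*}
\|\bX^\top\bh\|_{L^4}&\le L|\bh|_2,&\|\zeta\bX^\top\bh\|_{L^2}&\le L\sigma^*|\bh|_2,\\
\|X_k\|_{L^{2q}}&\le L\sqrt q,&\E[\zeta^2|X_k|^q]&\le\sigma^{*2}(L\sqrt q)^q.
\end{align*}
\end{itemize}
\end{defi}

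Neither class restricts the kurtosis of the noise or requires a known design covariance. By the Cauchy--Schwarz inequality, $\mP^{\rm u}$ contains the class of \cite[Definition 4.1]{FDP}, with $\bb^*$ the least-squares oracle, for a value of $L$ depending on the constants of that class. The two conditions involving $\zeta^2$ also follow from those on the design when $\E[\zeta^2|\bX]\lesssim\sigma^{*2}$.

Below, $\mP$ is either of the two classes. We use the first instrument in \eqref{eq.instr} for $\mP^{\rm c}$ and the second for $\mP^{\rm u}$. Lemma~\ref{lem.reg} shows that Assumption~\ref{ass} then holds with $\theta=\theta(L)$.

\subsection{The optimal pivotal rate}

\begin{thm}\label{thm.pivotal}
Let $K\in\mK$.
\begin{enumerate}
\item[(i)] For every $P\in\mP$, at level $K$ and for all $p\in[1,2]$ simultaneously,
\[
|\widetilde\bb-\bb^*|_p\le C\sigma^*\Big(\fr_p(s^*)+s_+^{\alpha}\sqrt{K/n}\Big).
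\]
If $\kappa^*\le\lambda_0n/K$, then $s_+$ can be replaced by $s^*$, and $|\widetilde\bb|_0\le|\bb^*|_0$ on the same event.
\item[(ii)] Let $\bX\sim\mathcal N(0,I_d)$. Suppose that an estimator $\widehat\bb$ recovers each $s_+$-sparse vector exactly, with probability at least $1/2$, from noiseless and uncorrupted data. Then, for every $\sigma>0$, there is a law in $\mP^{\rm c}\cap\mP^{\rm u}$ with this design, $\bb^*=0$, $\sigma^*=\sigma$ and $\kappa^*\le12n/K$, under which
\[
|\widehat\bb(\mD)|_0=s_+\quad\text{and}\quad|\widehat\bb(\mD)-\bb^*|_p\ge\tfrac12\sigma^*s_+^{\alpha}\sqrt{K/n}\quad\text{for all }p\in[1,2],
\]
with probability at least $\frac12e^{-K/3}>e^{-K}$.
\end{enumerate}
\end{thm}

Part (ii) applies to every estimator with an error bound proportional to $\sigma^*$, however large the factor. The term $\sigma^*\fr_p(s^*)$ is necessary by the next theorem. Hence \eqref{eq.intro} is the optimal pivotal rate, and the threshold $n/K$ has the right order.

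\subsection{All attainable bounds}

Fix $p\in[1,2]$ and use the $\ell_p$ loss. We now write scenarios as $a=(s,\sigma,\kappa,K)$ with $s\in[s_+]$. A law fits $a$ if $|\bb^*|_0\le s$, $\sigma^*\le\sigma$ and $\kappa^*\le\kappa$. We say that $\psi$ satisfies $(H_\lambda)$ if, for all $a,a'$,
\[
\psi(a)\ge\sigma\fr_p(s)\qquad\text{and}\qquad
\psi(a)+\psi(a')\ge(s\vee s')^{\alpha}\,\Sigma_\lambda(a,a')\sqrt{\frac{K\vee K'}{n}}.
\]

\begin{thm}\label{thm.char}
There is a constant $C=C(L)$ such that, for every $\psi$:
\begin{enumerate}
\item[(i)] if $\psi$ satisfies $(H_{\lambda_0})$, then $C\psi$ is attainable on $\mP$;
\item[(ii)] if $\psi$ is attainable on $\mP$, then $C\psi$ satisfies $(H_{12})$.
\end{enumerate}
\end{thm}

The two conditions differ only by a numerical factor in the kurtosis. For a single scenario, the theorem gives the minimax rate
\[
\psi^*(a):=\sigma s^\alpha\sqrt{(V(s)+K)/n}.
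\]
For fixed $K$, it shows that $C\psi^*$ is attainable whatever the kurtosis, as soon as either $s$ or $\sigma$ is fixed too.

In the adaptive result of \cite{FDP}, the number of outliers is tied to the unknown sparsity. The corresponding levels are $K_s:=\lceil V(s)\rceil\in\mK$. In this regime, one of the two prior bounds $\sigma_+,\kappa_+$ is enough, and one is needed.

\begin{cor}\label{cor.prior}
Consider only scenarios of the form $(s,\sigma,\kappa,K_s)$, $s\in[s_+]$.
\begin{enumerate}
\item[(i)] For $\sigma=\sigma_+$ and $\kappa=\infty$, the bound $C\sigma_+\fr_p(s)$ is attainable.
\item[(ii)] For $\sigma\in[0,\infty)$ and $\kappa=\kappa_+\le\lambda_0n/K_{s_+}$, the bound $C\sigma\fr_p(s)$ is attainable.
\item[(iii)] For $\sigma\in[0,\infty)$ and $\kappa=\kappa_+>12n/K_{s_+}$, every attainable bound $\sigma\chi(s)$ with $\chi$ finite satisfies $\chi(s)\ge c\,\fr_p(s_+)$ for all $s$.
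\end{enumerate}
\end{cor}

In case (iii) there is no adaptation to sparsity at all, even for $p=2$.

Theorem~\ref{thm.char} also quantifies partial knowledge. For a set of scenarios $\mS$, the \emph{price of adaptation} $\Pi(\mS)$ is the infimum of the $t>0$ such that the function equal to $t\psi^*$ on $\mS$, and to $\infty$ elsewhere, is attainable.

\begin{cor}\label{cor.price}
Let $p=1$, $s_+\le\sqrt d$, $\ell:=\log(ed)$, and let $K\in\mK$ satisfy $K\ge\ell$.
\begin{enumerate}
\item[(i)] If $\mS=[s_+]\times[\sigma_-,\sigma_+]\times\{\infty\}\times\{K\}$ with $\sigma_->0$, and $R:=\sigma_+/\sigma_-$, then
\[
\Pi(\mS)\asymp\min\big\{\sqrt{s_+},\ R,\ \sqrt R\,(K/\ell)^{1/4}\big\}.
\]
\item[(ii)] If $\mS=[s_+]\times\{\sigma\}\times\{\kappa\}\times\{K'\in\mK:K'\le K\}$ with $\sigma>0$ and $\kappa\in[3,\infty]$, then
\[
\Pi(\mS)\asymp\min\big\{\sqrt{s_+},\ (K/\ell)^{1/4}\big\}.
\]
\end{enumerate}
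\end{cor}

Part (i) gives the exact value of a lower bound $\sigma_-$ when the kurtosis is unrestricted. Part (ii) shows that an unknown level $K$ has a price in $\ell_1$ even when the noise level is known and the kurtosis is bounded. The proofs for this section are in Appendix~\ref{app.sparse}.

\section{From the validation step to the comparison inequality}\label{sec.disc}

\subsection{Role of the statistic \texorpdfstring{$\widehat D_{T,j}$}{D}}

Suppose that the data admit a simple and noisy explanation $(j,\sigma)$, and a complex and quiet one $(j',\sigma')$, with $j<j'$ and $\sigma>\sigma'$. Lepski's method \cite{Lep} compares them through the error bound of the estimator for the larger class. This only places them within $\sigma\sqrt{(V_{j'}+K)/n}$ of each other. When $\sigma'=0$, a pivotal estimator has to follow the quiet explanation, and the comparison yields the rate of the largest class.

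The statistic $\widehat D_{T,j'}$ separates the two roles of the noise level. Its upper bound \eqref{T1} controls a supremum and involves the complexity, but both explanations imply it, so we may use the quiet one. Its lower bound \eqref{T2} needs only the direction $\widehat\bb_{T,j'}-\bb^*$. That direction is independent of the validation sample, so no complexity appears.

This independence would be lost with a single pilot, because the adversary can alter the first half of the data after seeing the second. The subsets $T$ restore it. The pilots built on untouched groups belong to a list of at most $2^{4K}$ vectors per class, and this list is determined by the clean first half. A union bound over it only changes constants.

\subsection{Related ideas and limitations}

The pairwise condition in $(H_\lambda)$ is in the spirit of the between-class modulus of Cai and Low \cite{CL} for linear functionals. Choosing the best non-empty confidence set is Lepski's principle, in the form used in \cite{DLLO,JOR}. Criteria that multiply a noise estimate by a complexity appear in \cite{BGH}. Sign instruments go back to the minimum distance estimators of Yatracos \cite{Yat}, and Depersin \cite{Dep} combined VC dimension with MOM for sparse problems. Lemma~\ref{lem.block} is the standard MOM argument of \cite{LL,LM}. Lemma~\ref{lem.mult} plays the role that Mendelson's theorem \cite{Men} has in \cite{FDP}, and its proof uses self-normalization as in \cite{PLS}. Lemma~\ref{lem.hidden} adapts the rare-event construction of \cite{BS,DLLO}.

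We do not provide polynomial-time algorithms. The estimator of Theorem~\ref{thm.char} depends on $\psi$ and $p$, unlike that of Theorem~\ref{thm.pivotal}. Finally, optimality refers to guarantees in which outliers and confidence share the parameter $K$. We do not treat them as two separate parameters.

\appendix

\section{Proofs for general nested classes}\label{app.gen}

\subsection{Proof of Proposition~\ref{prop.valid}}\label{app.valid}

Put $r_k:=\sqrt{(V_k+K)/n}\le\sqrt{2c_0}$. We take $c_0\le10^{-4}$. Then $|I_T|\ge n/8$, every block has size at least $n/(16M)$, and the blocks of $I_0$ have size at least $n/(4100K)$. We say that a statement holds on \emph{most blocks} if it holds on at least $7M/8$ of them. We first work with the clean dataset $\mD$. Fix $T$ and $k\ge j^*$.

\medskip\noindent\textbf{Accuracy of the pilot.}
Apply Lemma~\ref{lem.block} on $I_T$ to the classes $\{\zeta\phi_\bh\}$ and $\{\mathbf 1_{E_\bh}\}$, $\bh\in\mH_k$. Their Rademacher averages are bounded by Assumption~\ref{ass} and Lemma~\ref{lem.vc}. If $c_0$ is small enough, then outside two events of probability at most $e^{-M/128}$, every $\bh\in\mH_k$ satisfies each of
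\[
|\P_B[\zeta\phi_\bh]|\le\rho:=C\sigma^*r_k,\qquad\P_B[\mathbf 1_{E_\bh}]\ge\frac1\theta-Cr_k\ge\frac1{2\theta}
\]
on most blocks $B$. Hence $D_{I_T,k}(\bb^*)\le\rho$. For $\bb\in\mF_k$ with $\bh=\bb-\bb^*\ne0$, we have
\[
(\bX^\top\bb-Y)\phi_\bh\ge\frac{|\bh|_2}{\theta}\mathbf 1_{E_\bh}-\zeta\phi_\bh,
\]
so $D_{I_T,k}(\bb)\ge|\bh|_2/(2\theta^2)-\rho$. The criterion is thus coercive. As a supremum of continuous functions, it is lower semicontinuous. It therefore has a minimizer on $\mF_k$, and $\bu:=\widehat\bb_{T,k}-\bb^*$ satisfies
\begin{equation}\label{eq.pilot}
|\bu|_2\le4\theta^2\rho\le C\sigma^*r_k\le\frac{\sigma^*}{20\theta},
\end{equation}
where the last inequality holds for $c_0$ small enough.

\medskip\noindent\textbf{Validation sample.}
Condition on the first half of $\mD$ and assume \eqref{eq.pilot}. Let $g_\bh:=(\bX^\top\widehat\bb_{T,k}-Y)\phi_\bh(\bX)$. Assumption~\ref{ass} gives
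\begin{equation}\label{eq.means}
\E g_\bh=\E[(\bX^\top\bu)\phi_\bh(\bX)]\le\theta^2|\bu|_2\quad\text{for }\bh\in\mH_k,\qquad
\E g_\bu\ge|\bu|_2/\theta^2\quad\text{if }\bu\ne0.
\end{equation}
Part 3 of the assumption applies to $\widehat\bb_{T,k}$ with $w\le2\sigma^*$. We use Lemma~\ref{lem.block} on $I_0$, once for the class $\{g_\bh\}$ and once for the single function $g_\bu$. Outside two events of conditional probability at most $e^{-M/128}$,
\begin{align}
&\text{for every }\bh\in\mH_k,\quad|\P_Bg_\bh-\E g_\bh|\le C\sigma^*r_k\quad\text{on most blocks},\label{eq.unif}\\
&\text{if }\bu\neq0,\quad|\P_Bg_\bu-\E g_\bu|\le C\sigma^*\sqrt{K/n}\quad\text{on most blocks}.\label{eq.single}
\end{align}
For $k=J$, consider also the inequalities
\begin{equation}\label{eq.scale}
\P_B\zeta^2\le16\sigma^{*2},\qquad\P_B(\bX^\top\bu)^2\le\frac{\sigma^{*2}}{25},\qquad\P_B\zeta^2\ge\frac{\sigma^{*2}}2\,\mathbf 1\{\kappa^*K\le\lambda_0n\}.
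\end{equation}
Each fails on a given block of $I_0$ with probability at most $1/16$. For the first two, use Markov's inequality and \eqref{eq.pilot}. For the third, Chebyshev's inequality gives the bound $4\kappa^*/|B|\le16400\lambda_0<1/16$ when $\kappa^*K\le\lambda_0n$. By Hoeffding's inequality, each of them holds on most blocks, outside an event of probability at most $e^{-M/128}$.

Since $K\ge3\vee\log J$, all these statements hold for all $T$ and $k\ge j^*$, except with probability at most
\[
7J\,2^{4K}e^{-M/128}\le7e^{K}2^{4K}e^{-8K}\le e^{-2K}.
\]

\medskip\noindent\textbf{Contamination.}
On this event, let $\mD'\in\mD(K)$ and let $G$ be the set of groups in which nothing was modified. Then $|G|\ge3K$, and for $T\subset G$ the pilots computed from $\mD'$ and from $\mD$ coincide. Fewer than $M/8$ blocks of $I_0$ are modified. Any two of the statements above therefore hold together on more than $M/2$ unmodified blocks, and so they control the medians computed from $\mD'$.

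From \eqref{eq.pilot}, \eqref{eq.means} and \eqref{eq.unif} we get $\widehat D_{T,k}\le C\sigma^*r_k$. From \eqref{eq.means} and \eqref{eq.single} we get $\widehat D_{T,k}\ge|\bu|_2/\theta^2-C\sigma^*\sqrt{K/n}$, which is trivial if $\bu=0$. These give \eqref{T1} and \eqref{T2} for $A$ large enough. Finally, \eqref{eq.scale} and the triangle inequality in $L^2(\P_B)$ give $\widehat S_T\le(4+1/5)\sigma^*$. When $\kappa^*K\le\lambda_0n$, they also give $\widehat S_T\ge(2^{-1/2}-1/5)\sigma^*\ge\sigma^*/2$. This proves \eqref{T3}.\qed

\subsection{Proof of Proposition~\ref{prop.comp}}

The sets $G,G'$ of the two candidates share at least $2K$ elements. Choose $T\subseteq G\cap G'$ of size $2K$, and let $k=j\vee j'$. By \eqref{T2} for both candidates,
\[
|\bb-\bb'|_2\le2A\widehat D_{T,k}+A(\sigma+\sigma')\sqrt{K/n}.
\]
By \eqref{T1} for both, $\widehat D_{T,k}\le A(\sigma\wedge\sigma')(\sqrt{V_k/n}+\sqrt{K/n})$. This gives \eqref{eq.comp}. If $\kappa K\le\lambda_0n$, then \eqref{T3} gives $\sigma\le2\widehat S_T\le10\sigma'$.\qed

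\subsection{Proof of Theorem~\ref{thm.dich}}

We work on the event of Proposition~\ref{prop.valid}, with any $\mD'\in\mD(K)$. There, $\widehat q\le\sigma^*\sqrt{V_{j^*}+K}$. Let $(\bb^\circ,j^\circ,\sigma^\circ,\infty)$ attain $\widehat q$. This candidate is eligible, so $\widetilde j\le j^\circ$. Also $\widetilde\sigma\sqrt K\le10\widehat q$.

Suppose first that $\sigma^*\sqrt K\le10\widehat q$. Then $(\bb^*,j^*,\sigma^*,\infty)$ is eligible, so (a) holds. By \eqref{eq.comp},
\[
\sqrt n\,|\widetilde\bb-\bb^*|_2\le4A^2\big(\sigma^*\sqrt{V_{j^*}}+10\widehat q\big)\le44A^2\sigma^*\sqrt{V_{j^*}+K}.
\]
We are always in this case when $\kappa^*K\le\lambda_0n$, because then $\sigma^*\le10\sigma^\circ$ by Proposition~\ref{prop.comp}.

Suppose now that $\sigma^*\sqrt K>10\widehat q$, so that $\widetilde\sigma\vee\sigma^\circ\le\sigma^*$. If $\widetilde j<j^*$, then (a) holds and \eqref{eq.comp} gives \eqref{eq.l2}. Otherwise $j^*\le\widetilde j\le j^\circ$. We compare both $\bb^*$ and $\widetilde\bb$ with $\bb^\circ$, and use $\sigma^\circ\sqrt{V_{j^\circ}}\le\widehat q$. This gives
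\[
\sqrt n\,|\widetilde\bb-\bb^*|_2\le8A^2\big(\widehat q+\sigma^*\sqrt K\big)\le9A^2\sigma^*\sqrt K,
\]
which is (b) and implies \eqref{eq.l2}.\qed

\subsection{Proof of Theorem~\ref{thm.gen}}

Fix a dataset. For $a=(j,\sigma,\kappa,K)$, let $\mC_a$ be the set of $\bb$ for which there is $\tau\le\sigma$ such that $(\bb,j,\tau,\kappa)$ is $N$-admissible for every $N\in\mK$ with $N\ge K$.

Let $\bb\in\mC_a$ and $\bb'\in\mC_{a'}$, with associated values $\tau,\tau'$, and say $\sigma\ge\sigma'$. Both candidates are admissible at $N=K\vee K'$. We always have $\tau\vee\tau'\le\sigma$. If $\kappa N\le\lambda_0n$, Proposition~\ref{prop.comp} gives $\tau\vee\tau'\le10\tau'\le10\sigma'$. Thus $\tau\vee\tau'\le10\Sigma_{\lambda_0}(a,a')$, and \eqref{eq.comp} yields
\begin{equation}\label{eq.pair}
\begin{split}
\|\bb-\bb'\|&\le4A^2\omega_{j\vee j'}\bigg((\sigma\wedge\sigma')\sqrt{\frac{V_{j\vee j'}}{n}}+10\,\Sigma_{\lambda_0}(a,a')\sqrt{\frac Nn}\bigg)\\
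&\le44A^2\big(\psi(a)+\psi(a')\big).
\end{split}
\end{equation}

Let $\psi_0:=\inf\{\psi(a):\mC_a\ne\emptyset\}$. If $\psi_0=\infty$, set $\widehat\bb=0$. Otherwise, choose scenarios $a_m$ with $\infty>\psi(a_m)\to\psi_0$ and points $\bb_m\in\mC_{a_m}$. The sequence $(\bb_m)$ is bounded by \eqref{eq.pair}. Let $\widehat\bb$ be a cluster point. By \eqref{eq.pair} again,
\[
\|\widehat\bb-\bb\|\le44A^2\big(\psi(a)+\psi_0\big)\le88A^2\psi(a)\quad\text{for all }a\text{ and all }\bb\in\mC_a.
\]
If $P$ fits $a$, then Proposition~\ref{prop.valid} shows that $\bb^*\in\mC_a$ for all $\mD'\in\mD(K)$, except with probability at most $\sum_{N\ge K}e^{-2N}\le e^{-K}$.\qed

\section{Proofs for sparse linear regression}\label{app.sparse}

\subsection{Upper bounds}

\begin{lem}\label{lem.reg}
With the instruments chosen in Section~\ref{sec.sparse}, every law in $\mP$ satisfies Assumption~\ref{ass} with a constant $\theta=\theta(L)$.
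\end{lem}

\begin{proof}
By the Paley--Zygmund inequality, $P(|\bX^\top\bh|\ge|\bh|_2/(2L))\ge1/(4L^4)$. Part 1 of the assumption follows for both instruments if $\theta\ge4L^4$.

Let $k=2s_j$. By Sauer's lemma, the affine half-spaces with a $k$-sparse normal vector have at most $(ed/k)^k(em/(k+1))^{k+1}$ traces on $m>k$ points. Unions of two of them have at most the square of this number of traces. Comparing with $2^m$ shows that both classes have VC dimension at most $CV_j$, with $C$ numerical. Each $E_\bh$, $\bh\in\mH_j$, is such a union, which proves part 2.

For part 3, write $W=\zeta-\bX^\top(\bb-\bb^*)$, so that $\|W\|_{L^2}\le Lw$. On $\mP^{\rm c}$, the instrument is bounded by one and is a difference of two indicators of half-spaces. Lemma~\ref{lem.vc}, applied conditionally on the data, bounds the Rademacher average by
\[
C\sqrt{V_j}\;\E\Big[\Big(\sum_{i\le m}W_i^2\Big)^{1/2}\Big]\le CLw\sqrt{mV_j}.
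\]
On $\mP^{\rm u}$, the triangle and Cauchy--Schwarz inequalities give $\|W\phi_\bh\|_{L^2}\le L^2w$ and, for $2\le q\le q_0$ and each coordinate $X_l$,
\[
\E[W^2|X_l|^q]^{1/2}\le\sigma^*(L\sqrt q)^{q/2}+\|\bX^\top(\bb-\bb^*)\|_{L^4}\|X_l\|_{L^{2q}}^{q/2}\le Lw\,(L\sqrt q)^{q/2}.
\]
Lemma~\ref{lem.mult}, with sparsity $2s_j$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.pivotal}(i)]
Apply Theorem~\ref{thm.dich} and the inequality $|\bh|_p\le|\bh|_0^\alpha|\bh|_2$. In case (a) we have $|\widetilde\bb|_0\le|\bb^*|_0$, by the definition of $j^*$. The error is then $2s^*$-sparse. Since $V_{j^*}\le2V(s^*)$, \eqref{eq.l2} gives the bound with $s^*$ in place of $s_+$. In case (b), the error is $2s_+$-sparse and its $\ell_2$ norm is at most $C\sigma^*\sqrt{K/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.char}(i)]
For $s\in[s_+]$, let $j(s)$ be the first index with $s_j\ge s$. Then $s_{j(s)}\le2s$, so $\omega_{j(s)}\le2s^\alpha$ and $V_{j(s)}\le2V(s)$. The function
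\[
(j,\sigma,\kappa,K)\mapsto3\min\{\psi(s,\sigma,\kappa,K):j(s)=j\}
\]
therefore satisfies the hypotheses of Theorem~\ref{thm.gen}.
\end{proof}

\subsection{Lower bounds}

In this subsection $\bX\sim\mathcal N(0,I_d)$. Since $L\ge2$, the laws with an $s_+$-sparse target and independent $\mathcal N(0,\tau^2)$ noise, $\tau\ge0$, belong to $\mP^{\rm c}\cap\mP^{\rm u}$. Their kurtosis is at most $3$. For $\tau>0$ and two targets at Euclidean distance $t$, the Kullback--Leibler divergence between the samples is $nt^2/(2\tau^2)$.

The data processing inequality gives $\KL(\P\|\Q)\ge\P(E)\log(1/\Q(E))-\log2$ for every event $E$. Consequently, for $\Lambda\ge3$,
\begin{equation}\label{eq.kl}
\KL(\P\|\Q)\le\Lambda/4\ \text{ and }\ \P(E)\ge1/2\quad\Longrightarrow\quad\Q(E)>e^{-\Lambda}.
\end{equation}

\begin{lem}\label{lem.hidden}
Let $N\in[n]$, $\eta=N/(4n)$ and $\sigma>0$. Let $\bb,\bb'$ be $s_+$-sparse with
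\[
|\bb-\bb'|_2=t_N:=\sigma\sqrt{\eta/(1-\eta)}\ge\tfrac12\sigma\sqrt{N/n},
\]
and let $Q$ be the law of $(\bX,\bX^\top\bb')$. There is $P\in\mP^{\rm c}\cap\mP^{\rm u}$ with target $\bb$, noise level $\sigma$ and kurtosis at most $12n/N$, such that $P^{\otimes n}\ge e^{-N/3}Q^{\otimes n}$. Moreover, samples from $P$ and $Q$ can be coupled so that, with probability at least $3/4$, they differ in at most $N$ indices.
\end{lem}

\begin{proof}
Let $Z$ be a Bernoulli variable of parameter $\eta$, independent of $\bX$. Set
\[
\zeta=(1-Z/\eta)\,\bX^\top(\bb'-\bb),\qquad Y=\bX^\top\bb+\zeta.
\]
Then $\E[\zeta|\bX]=0$ and $\E\zeta^2=t_N^2(1-\eta)/\eta=\sigma^2$. Since $|Z-\eta|\le1-\eta$, the kurtosis of $Z-\eta$ is at most $1/\eta$, and that of $\zeta$ is at most $3/\eta$. We have $\E[\zeta^2|\bX]=\sigma^2(\bX^\top\bu)^2$ for a unit vector $\bu$. By the Cauchy--Schwarz inequality,
\[
\E[\zeta^2(\bX^\top\bh)^2]\le3\sigma^2|\bh|_2^2,\qquad\E[\zeta^2|X_k|^q]\le\sqrt3\,\sigma^2(2q)^{q/2}\le\sigma^2(2\sqrt q)^q
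\]
for $q\ge2$. So the law belongs to both classes. When $Z=0$, we have $Y=\bX^\top\bb'$. Hence $P\ge(1-\eta)Q$, and $(1-\eta)^n\ge e^{-n\eta/(1-\eta)}\ge e^{-N/3}$. Samples built from the same $\bX_i$ differ in at most $\sum_iZ_i$ indices. This sum has mean $N/4$, and Markov's inequality concludes.
\end{proof}

Let $\bu_s$ have its first $s$ entries equal to $s^{-1/2}$ and the others zero. Then $|\bu_s|_2=1$ and $|\bu_s|_p=s^\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm.pivotal}(ii)]
Apply Lemma~\ref{lem.hidden} with $N=K$, $\bb=0$ and $\bb'=t_K\bu_{s_+}$. We have $\widehat\bb=\bb'$ with probability at least $1/2$ under $Q^{\otimes n}$, hence at least $\frac12e^{-K/3}$ under $P^{\otimes n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.char}(ii)]
Let $\widehat\bb$ attain $\psi$. Given a scenario and a law that fits it, we call \emph{good} the event on which the guarantee holds. Its probability is at least $1-e^{-3}$.

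\medskip\noindent\textbf{Pairwise inequality.}
Let $a,a'$ satisfy $\sigma\ge\sigma'$, and put $m=s\vee s'$ and $N=K\vee K'$. For $t>0$, give the target $t\bu_m$ to a scenario whose sparsity is $m$, and the target $0$ to the other. If some dataset is covered by both guarantees, then $\psi(a)+\psi(a')\ge tm^\alpha$.

If $\sigma'>0$, use $\mathcal N(0,\sigma'^2)$ noise in both scenarios and $t=\sigma'\sqrt{N/(2n)}$. The divergence is $N/4$ in both directions. One of the two good events fails with probability at most $e^{-N}$, so they intersect by \eqref{eq.kl}. Hence
\begin{equation}\label{eq.low}
\psi(a)+\psi(a')\ge m^\alpha\sigma'\sqrt{N/(2n)},
\end{equation}
and this is trivial for $\sigma'=0$.

If $\sigma>0$ and $\kappa N>12n$, take $t=t_N$ and use the laws $P$ for $a$ and $Q$ for $a'$ from Lemma~\ref{lem.hidden}. With probability at least $3/4-2e^{-3}>0$, both coupled samples are good and they differ in at most $N$ indices. The sample of the scenario with the smaller level is then covered by both guarantees. Hence $\psi(a)+\psi(a')\ge\frac12m^\alpha\sigma\sqrt{N/n}$.

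\medskip\noindent\textbf{Gaussian rate.}
This is the classical packing argument. Let $\sigma>0$. If $V(s)<30$, then $V(s)\le10K$, and \eqref{eq.low} with $a'=a$ gives $\psi(a)\ge c\sigma\fr_p(s)$.

Otherwise, put $\Lambda=V(s)/10\ge3$. Since $d\ge4s$, by \cite[Lemma 4.10]{Mas} there is a set $\Omega\subset\{0,1\}^d$ of vectors with $s$ ones, with pairwise Hamming distances at least $s/2$, such that $\log|\Omega|\ge0.2\,s\log(d/s)\ge\Lambda$. Use $\mathcal N(0,\sigma^2)$ noise and the targets $t\mathbf v/\sqrt s$, $\mathbf v\in\Omega$, where $t=\sigma\sqrt{\Lambda/(2n)}$. Their pairwise $\ell_p$ distances are at least $ts^\alpha/2$.

If $\psi(a)<ts^\alpha/4$, their good events are disjoint. One of them then has probability at most $e^{-\Lambda}$ under the law with target $0$, which contradicts \eqref{eq.kl}. So $\psi(a)\ge ts^\alpha/4\ge c\sigma\fr_p(s)$.
\end{proof}

\subsection{Proofs of the corollaries}

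\begin{proof}[Proof of Corollary~\ref{cor.prior}]
For $m=s\vee s'$ we have $K_s\vee K_{s'}=K_m$ and $\fr_p(m)\le m^\alpha\sqrt{K_m/n}\le2\fr_p(m)$. In case (i), $\Sigma_{\lambda_0}=\sigma_+$. In case (ii), $\Sigma_{\lambda_0}=\sigma\wedge\sigma'$. In both cases $2\sigma\fr_p(s)$ satisfies $(H_{\lambda_0})$. For (iii), apply Theorem~\ref{thm.char}(ii) to the pair $(s,1,\kappa_+,K_s)$ and $(s_+,0,\kappa_+,K_{s_+})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.price}]
On both sets, $\Sigma_\lambda(a,a')=\sigma\vee\sigma'$ for every $\lambda$. Write $K_a$ for the level of $a$. By Theorem~\ref{thm.char},
\[
\Pi(\mS)\asymp1\vee\sup_{a,a'\in\mS}\frac{\sqrt{s\vee s'}\,(\sigma\vee\sigma')\sqrt{(K_a\vee K_{a'})/n}}{\psi^*(a)+\psi^*(a')}.
\]
Let $s\le s'=m$, and note that $V(m)\asymp m\ell$ because $m\le\sqrt d$.

In case (i), the ratio is at most one if $\sigma\le\sigma'$. Otherwise it is largest for $s=1$, $\sigma=\sigma_+$ and $\sigma'=\sigma_-$, where it is of order
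\[
\frac{R\sqrt{mK}}{R\sqrt K+\sqrt{m(m\ell+K)}}\asymp\min\Big\{\sqrt m,\ R,\ R\sqrt{K/(m\ell)}\Big\}.
\]
Up to constants, this is maximal at $m\asymp s_+\wedge R\sqrt{K/\ell}$.

In case (ii), the ratio is at most one if $K_a\le K_{a'}$. Otherwise it is largest for $s=1$, $K_a=K$ and $K_{a'}=\min\mK\lesssim\ell$, where it is of order $\min\{\sqrt m,\sqrt{K/(m\ell)}\}$. Up to constants, this is maximal at $m\asymp s_+\wedge\sqrt{K/\ell}$.
\end{proof}

\section{Auxiliary results}

\begin{lem}\label{lem.block}
Split $m=Mb$ i.i.d.\ observations $Z_i$ into $M$ blocks of size $b$. Let $\mathcal G$ be a class of functions with variances at most $v^2$, and put
\[
\mathcal R:=\E\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\xi_ig(Z_i)\Big|.
\]
With probability at least $1-e^{-M/128}$, every $g\in\mathcal G$ satisfies $|\P_Bg-\E g|\le12v/\sqrt b+256\mathcal R$ on at least $7M/8$ blocks.
\end{lem}

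\begin{proof}
Take $t>12v/\sqrt b+256\mathcal R$ and let $\varphi(x)=\min\{1,(2|x|/t-1)_+\}$. Write $\Delta_k(g)=\P_{B_k}g-\E g$. By Chebyshev's inequality, $\E\varphi(\Delta_k(g))\le4v^2/(bt^2)\le1/32$. By symmetrization and contraction,
\[
\E\sup_g\frac1M\sum_{k=1}^M\big(\varphi(\Delta_k(g))-\E\varphi(\Delta_k(g))\big)\le\frac4t\,\E\sup_g\frac1M\sum_{k=1}^M\xi_k\Delta_k(g)\le\frac{8\mathcal R}{t}\le\frac1{32}.
\]
The second inequality follows by introducing an independent copy of the sample and symmetrizing each observation. By the bounded differences inequality, $\sup_gM^{-1}\sum_k\varphi(\Delta_k(g))\le1/8$ with probability at least $1-e^{-M/128}$. Since $\varphi(x)=1$ for $|x|\ge t$, the claim holds with $t$ as the bound. Let $t$ decrease to its lower limit.
\end{proof}

\begin{lem}\label{lem.vc}
Let $\mathcal E$ be a class of sets of VC dimension at most $V$, where $V\ge1$. For all points $\bx_i$ and real numbers $w_i$,
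\[
\E\sup_{E\in\mathcal E}\Big|\sum_{i=1}^m\xi_iw_i\mathbf 1_E(\bx_i)\Big|\le C\Big(V\sum_{i=1}^mw_i^2\Big)^{1/2},
\]
with $C$ numerical.
\end{lem}

\begin{proof}
Normalize so that $\nu=\sum_iw_i^2\delta_{\bx_i}$ is a probability measure. The process is sub-Gaussian for the $L^2(\nu)$ distance. By \cite[Theorem 2.6.4]{VW}, the logarithm of the $\varepsilon$-covering number of $\mathcal E$ for this distance is at most $CV\log(2/\varepsilon)$, for $0<\varepsilon<1$. Apply Dudley's entropy bound \cite[Corollary 2.2.8]{VW}.
\end{proof}

\begin{lem}\label{lem.mult}
Suppose that $\E W^2\le v^2$ and $\E[W^2|X_k|^q]\le v^2(L\sqrt q)^q$ for all $k\in[d]$ and $2\le q\le q_0$. For i.i.d.\ copies of $(W,\bX)$ and all $s\in[d]$,
\[
\E\sup_{|\bh|_2=1,\ |\bh|_0\le s}\Big|\sum_{i=1}^m\xi_iW_i\bX_i^\top\bh\Big|\le CLv\sqrt{ms\log(ed/s)},
\]
with $C$ numerical.
\end{lem}

\begin{proof}
By homogeneity, assume $L=v=1$. Let $\rho=e^4\sqrt{q_0}$. Since $e^{-2q_0}\le1/d$,
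\[
\E\big[W^2X_k^2\mathbf 1\{|X_k|>\rho\}\big]\le\rho^{2-q_0}q_0^{q_0/2}=e^8q_0e^{-4q_0}\le e^8/d.
\]
Bounding the supremum by the Euclidean norm, we see that the entries exceeding $\rho$ in absolute value contribute at most $e^4\sqrt m$.

It remains to treat $U_k:=X_k\mathbf 1\{|X_k|\le\rho\}/(2e^{9/2})$. For all $q\ge2$, we have $\E[W^2|X_k|^q\mathbf 1\{|X_k|\le\rho\}]\le(e^4\sqrt q)^q$. This follows from the hypothesis if $q\le q_0$, and from the truncation if $q>q_0$. Expanding the exponential and using $l^l\le e^ll!$ gives $\E[W^2e^{U_k^2}]\le\sum_{l\ge0}2^{-l}=2$.

Let $\mu>0$. From $\cosh x\le1+x^2e^{|x|}/2$, $|\mu WU_k|\le(\mu^2W^2+U_k^2)/2$ and $U_k^2\le e^{U_k^2/2}$, we get
\[
\E\big[e^{-\mu^2W^2/2}\cosh(\mu WU_k)\big]\le1+\frac{\mu^2}{2}\E[W^2e^{U_k^2}]\le e^{\mu^2}.
\]
Put $Z_k=\sum_i\xi_iW_iU_{ik}$ and $H=m+\frac12\sum_iW_i^2$. By independence, $F_k:=\mu|Z_k|-\mu^2H$ satisfies $\E e^{F_k}\le2$. With $\gamma=\log(ed/s)$, it follows that $\sum_k\E(F_k-\gamma)_+^2\le4de^{-\gamma}\le4s$. Since $|Z_k|\le\mu H+\gamma/\mu+(F_k-\gamma)_+/\mu$,
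\[
\E\max_{|S|=s}\Big(\sum_{k\in S}Z_k^2\Big)^{1/2}\le\sqrt s\,\Big(\frac{3\mu m}{2}+\frac{\gamma+2}{\mu}\Big).
\]
Choose $\mu=\sqrt{\gamma/m}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS}
{\sc Bahadur, R.~R., and Savage, L.~J.}
The nonexistence of certain statistical procedures in nonparametric problems.
{\em Ann. Math. Statist. 27} (1956), 1115--1122.

\bibitem{BGH}
{\sc Baraud, Y., Giraud, C., and Huet, S.}
Gaussian model selection with an unknown variance.
{\em Ann. Statist. 37} (2009), 630--672.

\bibitem{BLT}
{\sc Bellec, P.~C., Lecu\'e, G., and Tsybakov, A.~B.}
Slope meets Lasso: improved oracle bounds and optimality.
{\em Ann. Statist. 46} (2018), 3603--3642.

\bibitem{BCW}
{\sc Belloni, A., Chernozhukov, V., and Wang, L.}
Square-root lasso: pivotal recovery of sparse signals via conic programming.
{\em Biometrika 98} (2011), 791--806.

\bibitem{CL}
{\sc Cai, T.~T., and Low, M.~G.}
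On adaptive estimation of linear functionals.
{\em Ann. Statist. 33} (2005), 2311--2343.

\bibitem{CCNT}
{\sc Comminges, L., Collier, O., Ndaoud, M., and Tsybakov, A.~B.}
Adaptive robust estimation in sparse vector model.
{\em Ann. Statist. 49} (2021), 1347--1377.

\bibitem{PLS}
{\sc de la Pe\~na, V.~H., Lai, T.~L., and Shao, Q.-M.}
{\em Self-Normalized Processes}. Springer, 2009.

\bibitem{Dep}
{\sc Depersin, J.}
Robust subgaussian estimation with VC-dimension.
arXiv:2004.11734 (2020).

\bibitem{Der}
{\sc Derumigny, A.}
Improved bounds for square-root Lasso and square-root Slope.
{\em Electron. J. Stat. 12} (2018), 741--766.

\bibitem{DLLO}
{\sc Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.~I.}
Sub-Gaussian mean estimators.
{\em Ann. Statist. 44} (2016), 2695--2725.

\bibitem{FDP}
{\sc Finocchio, G., Derumigny, A., and Proksch, K.}
Robust-to-outliers square-root LASSO, simultaneous inference with a MOM approach.
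arXiv:2103.10420 (2021).

\bibitem{HMN}
{\sc Hammouda, I., Minsker, S., and Ndaoud, M.}
Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference.
arXiv:2610.15799 (2026).

\bibitem{JOR}
{\sc Jain, A., Orlitsky, A., and Ravindrakumar, V.}
Robust estimation algorithms don't need to know the corruption level.
arXiv:2202.05453 (2022).

\bibitem{LL}
{\sc Lecu\'e, G., and Lerasle, M.}
Robust machine learning by median-of-means: theory and practice.
{\em Ann. Statist. 48} (2020), 906--931.

\bibitem{Lep}
{\sc Lepskii, O.~V.}
On a problem of adaptive estimation in Gaussian white noise.
{\em Theory Probab. Appl. 35} (1991), 454--466.

\bibitem{LM}
{\sc Lugosi, G., and Mendelson, S.}
Near-optimal mean estimators with respect to general norms.
{\em Probab. Theory Related Fields 175} (2019), 957--973.

\bibitem{Mas}
{\sc Massart, P.}
{\em Concentration Inequalities and Model Selection}.
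Lecture Notes in Mathematics 1896, Springer, 2007.

\bibitem{Men}
{\sc Mendelson, S.}
On multiplier processes under weak moment assumptions.
In {\em Geometric Aspects of Functional Analysis}, Springer, 2017, pp.~301--318.

\bibitem{MNW}
{\sc Minsker, S., Ndaoud, M., and Wang, L.}
Robust and tuning-free sparse linear regression via square-root Slope.
arXiv:2210.16808 (2022).

\bibitem{SF}
{\sc Sasai, T., and Fujisawa, H.}
An easily tunable approach to robust and sparse high-dimensional linear regression.
arXiv:2506.12591 (2025).

\bibitem{VW}
{\sc van der Vaart, A.~W., and Wellner, J.~A.}
{\em Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Yat}
{\sc Yatracos, Y.~G.}
A regression type problem.
{\em Ann. Statist. 17} (1989), 1597--1607.

\end{thebibliography}

\end{document}
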